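\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{When Does Posterior Tempering Act as Variance Inflation?\\ A Dichotomy for Exact Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson sampling in a $d$-dimensional linear bandit needs an inflated sampling variance. For a Gaussian likelihood this amounts to raising the likelihood to a power $\alpha\approx1/d$, and it was recently proposed that the same tempering works for general likelihoods. We show that this depends on one property: whether the divergence caused by an error $y$ in the linear predictor is an even function of $y$. If it is even, sampling from the exact tempered posterior has regret $O(d^{3/2}\sqrt T\log^2T)$ against adaptive action sets. No warm-up, log-concavity or moment of the rewards is needed, so Cauchy noise is covered. If it is not even at the origin, the regret under a standard Gaussian prior is $\Omega(d^{-1}\min\{T,e^{cd}\sqrt T\})$ at \emph{every} temperature. For regular additive noise models, evenness is therefore necessary and sufficient. At $\alpha=1/d$ the failure already occurs on a fixed set of $d+1$ actions, for example with skew-normal noise, where the wrong Gaussian likelihood succeeds and the correct likelihood fails. Reflecting the sample with probability one half repairs the algorithm in such models. The upper bound rests on a second-order description of tempered posteriors that holds under every adaptive design and uses no Gaussian approximation.
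\end{abstract}

\noindent\textbf{Keywords:} Thompson sampling, fractional posteriors, linear bandits, frequentist regret, adaptive designs, heavy tails

\section{Introduction}
In a stochastic linear bandit a learner repeatedly picks a vector $a\in\R^d$ and sees a reward whose distribution is governed by $a^\top\theta_0$, where $\theta_0$ is unknown. Thompson sampling (TS) \cite{thompson} draws a parameter from the posterior and acts as though the draw were true. The rule makes sense for any likelihood, but its frequentist theory in this setting mostly concerns symmetric perturbations of a point estimate. Agrawal and Goyal \cite{AG} and Abeille and Lazaric \cite{AL} prove regret $\tilde O(d^{3/2}\sqrt T)$ after inflating the covariance of the perturbation by a factor of about $d$. Hamidi and Bayati \cite{HB} show that inflation cannot be dropped.

Jaiswal, Pati, Bhattacharya and Mallick \cite{JPBM} proposed a way to carry this theory over to exact posteriors. Their algorithm, $\alpha$-TS, raises the likelihood to a power $\alpha$, which inflates the variance in the Gaussian case. For $\alpha=1/d$ they state a regret bound $O(d^{3/2}\sqrt T\log T)$ for exponential families and for smooth sub-Gaussian noise, arguing through a Bernstein--von Mises (BvM) approximation. This paper determines when their proposal works.

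Let $D(y)$ be the expected loss of log-likelihood caused by an error $y$ in the linear predictor. For a well-specified model it is a Kullback--Leibler divergence. Our first result is that if $D$ is even, then exact $\alpha$-TS with $\alpha\approx1/d$ has regret $\tilde O(d^{3/2}\sqrt T)$, and $\tilde O(d\sqrt{T\log K})$ with $K$ actions per round (Theorem~\ref{thm:even}). The action sets may be chosen adaptively, and the likelihood may be misspecified and need not be log-concave. For instance, a Student-$t$ likelihood works under every symmetric unimodal noise, including noise with no mean.

Our second result is the converse. If $D$ is not even, no temperature helps: the coefficient of $\sqrt T$ is exponential in $d$ (Theorem~\ref{thm:uneven}). For additive noise the two results give a necessary and sufficient condition (Corollary~\ref{cor:iff}). The failure also occurs in the setting of \cite{JPBM}. With $\alpha=1/d$, a fixed set of $d+1$ actions, and any of their exponential families whose third cumulant at the origin is nonzero, the regret is at least $T/\mathrm{poly}(d)$ up to horizons $e^{c\sqrt d}$ (Theorem~\ref{thm:fixed}). The same is true for skew-normal noise. So their Corollaries~1 and~2 cannot hold with constants, or after a burn-in, polynomial in $d$. Their rate is recovered if the sample is reflected through the maximum likelihood estimate with probability one half (Theorem~\ref{thm:reflect}).

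The reason is that tempering suppresses the noise in the posterior while leaving its shape to the function $D$. A bandit algorithm abandons poor actions after few plays, so many directions stay poorly explored and keep a non-Gaussian shape. When $D$ is even, that shape is symmetric about $\theta_0$, and a sample is optimistic with constant probability. Otherwise each such direction is slightly biased. The biases of $d$ directions add up to order $\sqrt d$ standard deviations, much as in the Neyman--Scott problem \cite{NS}. Lowering $\alpha$ only delays the time at which this happens.

The main tool is Theorem~\ref{thm:shape}. It shows that in an even model, under any adaptive design, every halfspace containing $\theta_0$ has constant posterior mass. At $\alpha\approx1/d$ the natural uniform bound on the noise in the log-posterior is of order $\sqrt d$, which is too large. Indeed, the prior mass condition alone removes the noise only at $\alpha\approx1/d^2$ (Proposition~\ref{prop:general}). We instead bound the \emph{gradient} of the noise, and split the noise-free posterior into symmetric log-concave pieces on each of which a Lipschitz perturbation is harmless.

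\section{Literature review}
For generalized linear bandits, \cite{AL,Kveton} analyze inflated Gaussian perturbations of a point estimate, and \cite{PAJ} obtain variance-sensitive bounds for TS after a warm-up phase. Tempered log-concave posteriors were used for independent arms in \cite{Mazumdar}. The minimax rate $d\sqrt T$ can be reached, up to logarithms, by assuming a curved action set \cite{AJP}, by tilting the posterior towards optimistic models \cite{Zhang}, or by freezing the sampling mean in stages \cite{Gopalan}. Symmetric noise without moments was handled in \cite{Zhong} by filtering repeated plays. To our knowledge, Theorem~\ref{thm:even} is the first $\mathrm{poly}(d)\sqrt T$ frequentist bound for exact, non-conjugate tempered posterior sampling with adaptive action sets.

The closest lower bounds are those of Hamidi and Bayati \cite{HB}. We borrow their idea of stacking many small biases and offering an action that points against them. Their posterior is Gaussian, and enough inflation cures their examples. Ours persist at every temperature because the bias comes from the shape of the likelihood. It is known that approximating a posterior can ruin TS \cite{Phan}. In our examples it is the exact posterior that fails.

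Finite-sample BvM theory for fixed designs is developed in \cite{PS}, and the role of skewness in high-dimensional Laplace approximation in \cite{Katsevich}. Asymptotic BvM results exist for adaptively collected data \cite{DNJ} and for temperatures that vary with the sample size \cite{RAR}. Such results need the posterior to be concentrated in every direction in which the likelihood is non-Gaussian. The argument in \cite{JPBM} relies on the BvM error becoming small as data accumulate, which TS does not ensure. The idea that a high-temperature posterior sees only the population loss goes back to statistical physics \cite{SST}.

\section{Problem setup}
In round $t\le T$ the learner is shown a nonempty compact set $\cA_t\subset\R^d$, chooses $a_t\in\cA_t$, and observes $r_t$. Given everything that precedes it, $r_t$ has law $P_{x_t}$, where $x_t=a_t^\top\theta_0$. The sets are \emph{adaptive}: $\cA_t$ may depend on $\theta_0$ and on all earlier rounds. The regret is
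\[
\Reg(T)=\sum_{t=1}^T\max_{a\in\cA_t}(a-a_t)^\top\theta_0 .
\]
If $P_x$ has mean $g(x)$, with $g'$ bounded above and away from zero, this equals the regret in mean reward up to constant factors. We write $L=\log(2T)$ and $\|u\|_G^2=u^\top Gu$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $d$, $T$ or $\alpha$.

\subsection{$\alpha$-Thompson sampling}
The learner uses a prior density proportional to $e^{-U}$ and a negative log-likelihood $\ell(r,x)$, which need not be that of $P_x$. For $\alpha\in(0,1]$, the $\alpha$-posterior \cite{BPY} before round $t$ is
\[
\Pi_t(d\theta)\propto\exp\Big(-U(\theta)-\alpha\sum_{s<t}\ell(r_s,a_s^\top\theta)\Big)d\theta .
\]
The algorithm $\alpha$-TS draws $\theta_t\sim\Pi_t$ and plays a maximizer of $a^\top\theta_t$ over $\cA_t$. We measure errors with the matrix $H_t=I+\alpha\sum_{s<t}a_sa_s^\top$. The \emph{divergence} of the model at $x$ is
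\[
D_x(y)=\E_{r\sim P_x}[\ell(r,x+y)-\ell(r,x)] .
\]
For a well-specified model, $D_x(y)=\mathrm{KL}(P_x\|P_{x+y})$.

\section{Assumptions}
Fix constants $0<m\le1\le M$. The constants in our upper bounds depend only on these. The constants in our lower bounds depend on the model.

\begin{assumption}[Norms]\label{as:norm}
$\|\theta_0\|\le1$, and $\|a\|\le1$ for all actions.
\end{assumption}

\begin{assumption}[Prior]\label{as:prior}
$U$ is even and twice continuously differentiable, with $I\preceq\nabla^2U\preceq MI$.
\end{assumption}

\begin{assumption}[Reward model]\label{as:model}
For all $|x|\le1$ and $y\in\R$:
\begin{enumerate}
\item[(i)] for each $r$, the function $\ell(r,\cdot)$ is bounded below by an affine function and has an $M$-Lipschitz derivative $\ell'(r,\cdot)$;
\item[(ii)] under $P_x$, the score $\ell'(r,x+y)$ is sub-Gaussian about its mean $D_x'(y)$, with variance proxy $M$;
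\item[(iii)] $yD_x'(y)\ge my^2/(1+y^2)$.
\end{enumerate}
\end{assumption}
Condition (ii) concerns the score and not the reward. A bounded score satisfies it under any noise. Condition (iii) says that the divergence increases away from zero, at least logarithmically, and it implies $D_x'(0)=0$. It allows $D_x$ to be non-convex.

\begin{definition}
The model is \emph{even} if $D_x(y)=D_x(-y)$ for all $|x|\le1$ and all $y$. It has \emph{quadratic growth} if $yD_x'(y)\ge my^2$ for all such $x,y$. We put $\kappa=1$ under quadratic growth and $\kappa=L$ otherwise.
\end{definition}

\section{Lower Bounds for $\alpha$-TS}
In this section the prior is $N(0,I_d)$, Assumption~\ref{as:model} holds, and all instances satisfy Assumption~\ref{as:norm}.

\begin{theorem}[No temperature works for an uneven divergence]\label{thm:uneven}
Suppose that $D_0$ is not even and that $\ell'(r,0)$ is not $P_0$-almost surely zero. There is $c>0$ such that, for all $d\ge1/c$, $T\ge1$ and $\alpha\in(0,1]$, there are a parameter $\theta_0$ and adaptive action sets of size at most two on which $\alpha$-TS has
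\[
\E[\Reg(T)]\ge\frac cd\min\big\{T,\;e^{cd}\sqrt T\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:uneven}. Each coordinate is first observed $O(1/\alpha)$ times, which leaves a constant fraction of them with a bias of constant size. The learner must then choose between the zero action and a better action that points against all these biases.

The next result shows that $\alpha$-TS can create such a design by itself.

\begin{theorem}[Failure on a fixed action set]\label{thm:fixed}
Suppose that $\ell(r,\cdot)$ is $m$-strongly convex and that $D_0'(y)=\gamma_2y+\gamma_3y^2+O(|y|^3)$ as $y\to0$, with $\gamma_3\ne0$. Let $\varsigma=\sign\gamma_3$ and $w=(\varsigma,\dots,\varsigma,1)\in\R^d$. There are $c,C>0$ such that for each $d\ge C$ there is $\eps\in[d^{-C},d^{-2}]$ for which the instance
\[
\theta_0=e_d,\qquad \cA_t=\big\{e_1,\dots,e_{d-1},\ \tfrac12e_d,\ \tfrac12e_d+\eps w\big\}\quad\text{for all }t
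\]
gives $\E[\Reg(T)]\ge\eps T/4$ whenever $T\ge d^C/\alpha$ and $L\le c\min\{\sqrt d,\alpha^{-1/2}\}$.
\end{theorem}

For $\alpha=1/d$, taking $L$ of order $\sqrt d$ gives a regret that exceeds $d^{3/2}\sqrt T\log T$ by a factor $e^{\Omega(\sqrt d)}$. The actions $e_1,\dots,e_{d-1}$ are decoys, played about $L/\alpha$ times each. This leaves each coordinate with a bias of order $1/L$ and a variance of order $1/L$. The optimal action is then sampled with probability about $e^{-cd/L}$. The proof is in Appendix~\ref{app:fixed}.

\section{Frequentist Regret Bound}
We now state the main upper bound.

\begin{theorem}[Tempering works for an even divergence]\label{thm:even}
Let Assumptions~\ref{as:norm}--\ref{as:model} hold and let the model be even. Suppose each action set has at most $K\le\infty$ elements, and put $d_K=\min\{d,\log(2K)\}$. If $\alpha\le c/(\kappa dL)$, then $\alpha$-TS satisfies
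\[
\E[\Reg(T)]\le C\sqrt{\kappa\,d\,d_K\,TL/\alpha}.
\]
In particular, $\alpha=c/(\kappa dL)$ gives $\E[\Reg(T)]\le C\kappa L\,d\sqrt{d_KT}$.
\end{theorem}

The bound is $O(d^{3/2}\sqrt T\log T)$ under quadratic growth and $O(d^{3/2}\sqrt T\log^2T)$ in general.

When the model is not even, symmetry can be imposed on the sample. Let $\hat\theta_t$ minimize $\sum_{s<t}\ell(r_s,a_s^\top\theta)$ over $\|\theta\|\le1$. \emph{Reflected $\alpha$-TS} draws $\theta\sim\Pi_t$, sets $\theta_t=\theta$ or $\theta_t=2\hat\theta_t-\theta$ with equal probability, and plays a maximizer of $a^\top\theta_t$. This is the classical antithetic device. Both signs of a perturbation are also used in \cite{KLS}.

\begin{theorem}[Reflection]\label{thm:reflect}
Let Assumptions~\ref{as:norm}--\ref{as:model} hold with quadratic growth. Whether or not the model is even, reflected $\alpha$-TS with $\alpha=c/(dL)$ satisfies $\E[\Reg(T)]\le Cd^{3/2}\sqrt T\,L$.
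\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:even}.}
In the variable $u=\theta-\theta_0$, the density of $\Pi_t$ is proportional to $e^{-\Psi_t}$, where
\begin{equation}\label{eq:Psi}
\Psi_t(u)=U(\theta_0+u)+\alpha\sum_{s<t}D_{x_s}(a_s^\top u)+N_t(u)
\end{equation}
and the noise term is
\[
N_t(u)=\alpha\sum_{s<t}\big[\ell(r_s,x_s+a_s^\top u)-\ell(r_s,x_s)-D_{x_s}(a_s^\top u)\big].
\]
For fixed $u$, a self-normalized inequality gives $\|\nabla N_t(u)\|^2_{H_t^{-1}}\le C\alpha dL$. A union bound over $u$ costs the same order. So $N_t$ is Lipschitz with constant $O(1)$ once $\alpha\approx1/d$.

Next we split a quadratic off each $D_{x_s}$. What remains is even and increasing in $|a_s^\top u|$, so its exponential is a mixture of indicators of symmetric slabs. This level-set argument is in the spirit of Anderson \cite{Anderson}. The posterior becomes a mixture of Lipschitz perturbations of Gaussians conditioned on symmetric convex sets. Each component gives constant mass to every halfspace through $u=0$, and the mixing weights play no role. For heavy tails the quadratic can be split off only locally, so we repeat the argument at dyadic scales. The regret bound then follows by the optimism argument of \cite{AL}. Full proofs of Theorems~\ref{thm:even} and~\ref{thm:reflect} are in Appendix~\ref{app:upper}.

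\subsection{Second-order properties of the $\alpha$-posterior}
The following result replaces the BvM approximation. It holds for any rule that selects the actions from past data.

\begin{theorem}[Centering and concentration]\label{thm:shape}
Let Assumptions~\ref{as:norm}--\ref{as:model} hold, let the model be even, and let $d\le T$ and $\alpha\le c/(\kappa dL)$. With probability at least $1-1/T$, for all $t\le T$:
\begin{enumerate}
\item[(a)] $\Pi_t\big(v^\top(\theta-\theta_0)\ge0\big)\ge c$ for every $v\in\R^d$;
\item[(b)] $\displaystyle\int\max_{j\le K}\frac{(v_j^\top(\theta-\theta_0))^2}{\|v_j\|^2_{H_t^{-1}}}\,\Pi_t(d\theta)\le C\kappa\log(2K)$ for all $K\ge1$ and nonzero $v_1,\dots,v_K$.
\end{enumerate}
\end{theorem}

For comparison, we record what tempering does in a model with no linear structure. Consider any well-specified family of densities $p_\theta(r\mid a)$, any prior $\pi$, and any adaptive design. Let $\ell_s(\theta)=\log(p_{\theta_0}/p_\theta)(r_s\mid a_s)$, let $k_s(\theta)<\infty$ be its mean given the past and $a_s$, and put $\cK_t=\sum_{s<t}k_s$. The \emph{noise-free posterior} is $\bar\Pi_t\propto e^{-\alpha\cK_t}\pi$.

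\begin{proposition}[Tempering removes the noise]\label{prop:general}
Suppose that, given the past and $a_s$, $\log\E e^{\lambda(\ell_s-k_s)}\le B\lambda^2k_s$ for all $\theta$ and $|\lambda|\le1/(2B)$. Suppose also that $\pi(\alpha\cK_t\le\cC)\ge e^{-\cC}$ for all $t\le T$ and all action sequences. If $\alpha\le1/(4B)$, then with probability at least $1-2e^{-\cC}$,
\[
\max_{t\le T}\|\Pi_t-\bar\Pi_t\|_{\mathrm{TV}}\le\exp\big(3\cC\sqrt{B\alpha}\big)-1 .
\]
The threshold $\alpha\asymp\cC^{-2}$ is sharp. There are Gaussian linear models with $B=1$ and $\cC=2d$ in which the distance tends to $1/2$ in probability whenever $\alpha d^2\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:general}.

\section{Examples}
The assumptions are verified for both families in Appendix~\ref{app:examples}.

\subsection{Exponential family}
Let $P_x$ be a natural exponential family with log-partition function $A$ satisfying $m\le A''\le M$, as in \cite{JPBM}, and let $\ell(r,x)=A(x)-rx$.

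\begin{corollary}\label{cor:exp}
Reflected $\alpha$-TS has regret $O(d^{3/2}\sqrt T\log T)$ in every such family. The model is even if and only if the family is Gaussian. If $A'''(0)\ne0$, then Theorems~\ref{thm:uneven} and~\ref{thm:fixed} apply to $\alpha$-TS.
\end{corollary}

An example is $A(x)=x^2/2+\log((2+e^x)/3)$. In any non-Gaussian family, $A'''(b)\neq0$ for all but countably many $b$. The lower bounds therefore apply to every non-Gaussian family once a generic known intercept $b$ is added to the predictor.

\subsection{Additive noise}
Let $r_t=a_t^\top\theta_0+\eta_t$ with i.i.d.\ noise, and let $\ell(r,x)=\rho(r-x)$. Then $D_x$ is the same function $D$ for every $x$.

\begin{corollary}[Dichotomy]\label{cor:iff}
Let Assumption~\ref{as:model} hold, let $\rho'(\eta)$ not vanish almost surely, and let the prior be $N(0,I_d)$. For the worst-case expected regret of $\alpha$-TS under Assumption~\ref{as:norm}, the following are equivalent.
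\begin{enumerate}
\item[(a)] $D$ is even.
\item[(b)] Some choice $\alpha(d,T)$ gives regret $O(d^{3/2}\sqrt T L^2)$.
\item[(c)] Some choice $\alpha(d,T)$ gives regret $O(d^{\,p}T^{q})$, for some $p<\infty$ and $q<1$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Symmetric unimodal noise]\label{cor:sym}
Let $\eta$ be symmetric and unimodal about zero. Let $\rho$ be even, with a Lipschitz derivative satisfying $z\rho'(z)\ge c_\rho z^2/(1+z^2)$ for some $c_\rho>0$. If $\rho'$ is bounded or $\eta$ is sub-Gaussian, then the model satisfies the conditions of Theorem~\ref{thm:even}.
\end{corollary}

This covers the Cauchy, Student-$t$, logistic and Huber likelihoods, whether or not they are correct.

Now let $\eta$ be a centered skew-normal variable. The Gaussian likelihood is misspecified, but it has $D(y)=y^2/2$, so $\alpha$-TS attains $O(d^{3/2}\sqrt T\log T)$ with it. The correct likelihood satisfies the conditions of Theorems~\ref{thm:uneven} and~\ref{thm:fixed}, so $\alpha$-TS fails with it at every temperature.

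\section{Conclusion}
Tempering removes the noise from a posterior but not its asymmetry. It acts as variance inflation when the divergence is even, including for heavy-tailed likelihoods whose posteriors are far from Gaussian. When the divergence is uneven, exact sampling pays a price exponential in the dimension at every temperature. Under quadratic growth a random reflection removes that price.

\textbf{Future directions.} Our lower bounds use the standard Gaussian prior and asymmetry at the origin, and Theorem~\ref{thm:fixed} covers only small $\alpha$ and horizons up to $e^{c\sqrt d}$. We have not determined the regret on fixed action sets at longer horizons. Even divergences that are not monotone, as arise from multimodal noise, lie outside Assumption~\ref{as:model}. It is also open whether the non-log-concave posteriors of Corollary~\ref{cor:sym} can be sampled in polynomial time.

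\appendix
\section{Notation and standard tools}
\begin{center}
\begin{tabular}{ll}
$L$, $\kappa$ & $\log(2T)$; $1$ under quadratic growth and $L$ otherwise\\
$u$, $x_s$ & $\theta-\theta_0$; $a_s^\top\theta_0$\\
$H_t$ & $I+\alpha\sum_{s<t}a_sa_s^\top$, so that $I\preceq H_t\preceq tI$\\
$D_x$, $\Psi_t$, $N_t$ & divergence, posterior potential, and its noise term in \eqref{eq:Psi}
\end{tabular}
\end{center}

\begin{fact}[Log-Sobolev inequality and Herbst's argument; see \cite{BL}]\label{f:conc}
Let $G\succ0$, and let $\nu$ have density proportional to $e^{-\|u\|_G^2/2}$ times a log-concave function. If $f$ is $1$-Lipschitz for $\|\cdot\|_G$ on the support of $\nu$, then $\E_\nu e^{\lambda(f-\E_\nu f)}\le e^{\lambda^2/2}$ for all $\lambda\in\R$.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{APS}}]\label{f:self}
Suppose that, given the past and $a_s$, each $\xi_s$ is centered and sub-Gaussian with variance proxy $M$. With probability at least $1-\delta$, for all $t$,
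\[
\Big\|\alpha\sum_{s<t}\xi_sa_s\Big\|_{H_t^{-1}}^2\le\alpha M\big(\log\det H_t+2\log(1/\delta)\big).
\]
\end{fact}

\begin{lemma}\label{lem:comp}
Let $\nu$ and $\mu\propto e^{-F}\nu$ be probability measures with $\E_\nu e^{2|F|}\le Q$. For every event $E$,
\[
Q^{-1}\nu(E)^2\le\mu(E)\le Q\,\nu(E)^{1/2}.
\]
\end{lemma}
\begin{proof}
Both $Z=\E_\nu e^{-F}$ and $\E_\nu e^F$ are at most $\sqrt Q$, and their product is at least one. Hence $Z\ge Q^{-1/2}$. Cauchy--Schwarz gives $\nu(E)^2\le Z\mu(E)\,\E_\nu e^F$ and $Z\mu(E)\le\sqrt{Q\nu(E)}$.
\end{proof}

In the lower bounds we draw an i.i.d.\ sequence of rewards for each action in advance, and reveal the next one at each play.

\section{Proof of Theorem~\ref{thm:uneven}}\label{app:uneven}
Take $\theta_0=e_d$. We first bias a single coordinate.

\begin{lemma}\label{lem:one}
There are $b\in(0,1)$ and $\beta\ge1$ with the following property. For each $\alpha\in(0,1]$ there are $\tau\in(0,1]$ and an integer $n\le\beta/\alpha$ such that, after $n$ plays of $\tau e_i$ with $i<d$, the $\alpha$-posterior $\nu$ of coordinate $i$ satisfies
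\begin{equation}\label{eq:good}
|\E_\nu y|\ge b\quad\text{and}\quad\E_\nu e^{y^2/8}\le1/b
\end{equation}
with probability at least $b$.
\end{lemma}
\begin{proof}
There is $\beta_0>0$ with $\int ye^{-y^2/2-\beta_0D_0(y)}dy\ne0$. Otherwise the image of the signed measure $ye^{-y^2/2}dy$ under $D_0\ge0$ would have zero Laplace transform, and so would vanish. By Assumption~\ref{as:model}(iii), $D_0$ is strictly monotone and unbounded on each half-line. Every sublevel set $[-y_-,y_+]$ would then satisfy $e^{-y_-^2/2}=e^{-y_+^2/2}$, and $D_0$ would be even.

\emph{Small $\alpha$.} Take $\tau=1$ and $n=\lceil\beta_0/\alpha\rceil$. Then $\nu\propto\exp(-y^2/2-\beta_0D_0(y)-R(y))$, where $R=(\alpha n-\beta_0)D_0+N$ and $N$ is the noise term of these plays. For every $y$ we have $\E N'(y)^2\le\alpha^2nM\le C\alpha$. So with probability at least $1/2$, $\int N'(y)^2(1+y^2)^{-1}dy\le C\alpha$. On this event, Cauchy--Schwarz and $0\le D_0(y)\le My^2/2$ give $|R(y)|\le C\sqrt\alpha(1+y^2)$ for all $y$. By dominated convergence, as $\alpha\to0$ the mean of $\nu$ tends to a nonzero limit and $\E_\nu e^{y^2/8}$ stays bounded, uniformly over such $R$. This settles all $\alpha$ below some $\alpha_0>0$.

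\emph{The case $\alpha\ge\alpha_0$.} Take $n=1$ and $M\tau^2\le1/4$. For some $b_0>0$, the score $\xi=\ell'(r,0)$ satisfies $b_0\le|\xi|\le1/b_0$ with probability at least $b_0$. Now $\nu\propto\exp(-y^2/2-\alpha\tau\xi y-R(y))$, with $R(0)=0$ and $|R'(y)|\le M\tau^2|y|$. On the event above, $\E_\nu e^{y^2/8}\le C$ uniformly in $\tau$ and $\alpha$. Integration by parts gives $\E_\nu y=-\alpha\tau\xi-\E_\nu R'(y)$. Hence $|\E_\nu y|\ge\alpha_0b_0\tau-C\tau^2$, which is positive for a small constant $\tau$.
\end{proof}

\paragraph{First phase.}
Suppose $\alpha T\ge2\beta d$. For each $i<d$, offer the singleton $\{\tau e_i\}$ for $n$ rounds. This takes at most $T/2$ rounds, and the resulting posterior $\Pi'$ is a product measure. The coordinates satisfy \eqref{eq:good} independently. So for large $d$, with probability at least $1/2$, the set $\mathcal I$ of those that do has size at least $bd/2$. Condition on such a history. Let $s_i$ be the sign of the posterior mean of coordinate $i$, and put
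\[
v=2^{-1/2}\Big(e_d-|\mathcal I|^{-1/2}\sum_{i\in\mathcal I}s_ie_i\Big).
\]
Then $\|v\|=1$ and $v^\top\theta_0=2^{-1/2}$. Under $\Pi'$, the variable $v^\top\theta$ is sub-Gaussian with variance proxy $C$, and its mean lies in $[-C\sqrt d,-c\sqrt d]$. Writing $z=v^\top(\theta-\theta_0)$, there are therefore constants $c_1>0$ and $C_1\ge1$ with
\begin{equation}\label{eq:phase1}
\Pi'(v^\top\theta\ge0)\le e^{-4c_1d},\qquad \E_{\Pi'}e^{z^2/(C_1d)}\le2 .
\end{equation}
If $\alpha T<2\beta d$, skip this phase, let $\Pi'$ be the prior, and take $v=e_d$. The second bound in \eqref{eq:phase1} still holds, after enlarging $C_1$.

\paragraph{Second phase.}
Offer $\{0,\eps v\}$ in all remaining rounds, where $\eps\le1$ and an integer $n_*$ will be chosen to satisfy
\begin{equation}\label{eq:eps}
10MC_1d\,\alpha n_*\eps^2\le1 .
\end{equation}
Playing $0$ costs at least $\eps/\sqrt2$ and leaves the posterior unchanged. Let $S_j$ be the sum of $\ell'(r,\eps v^\top\theta_0)$ over the first $j$ rewards of $\eps v$. By Kolmogorov's inequality, $\max_{j\le n_*}|S_j|\le4\sqrt{Mn_*}$ with probability at least $15/16$.

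Call a round \emph{controlled} if $\eps v$ has so far been played $j\le n_*$ times and $|S_j|\le4\sqrt{Mn_*}$. In such a round $\Pi_t\propto e^{-F}\Pi'$, where
\[
|F|\le\alpha\eps|S_j||z|+\tfrac12M\alpha n_*\eps^2z^2\le1+5M\alpha n_*\eps^2z^2 .
\]
By \eqref{eq:phase1} and \eqref{eq:eps}, Lemma~\ref{lem:comp} applies with $Q=2e^2$.

If $\alpha T<2\beta d$, take $n_*=T$ and $\eps=(20MC_1\beta)^{-1/2}/d$. Each round is controlled with probability at least $15/16$, and in a controlled round $0$ is played with probability at least $1/(4Q)$. The expected regret is at least $cT/d$.

If $\alpha T\ge2\beta d$, take $n_*=\lceil8QTe^{-2c_1d}\rceil$ and $\eps=(10MC_1dn_*)^{-1/2}$. The expected number of controlled rounds in which $\eps v$ is played is at most $QTe^{-2c_1d}$. For large $d$ this is at most $\min\{n_*/8,T/32\}$. By Markov's inequality, with probability at least $1/2$ that number is below $\min\{n_*,T/4\}$ and the bound on the $S_j$ holds. Then every round of the phase is controlled, and $0$ is played at least $T/4$ times. Thus
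\[
\E[\Reg(T)]\ge c\eps T\ge c\,d^{-1/2}\min\{T,e^{c_1d}\sqrt T\}.
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Write $a^\circ=e_d/2$ and $a^*=a^\circ+\eps w$. Every action other than $a^*$ costs at least $\eps$. At any time, let $n_i$ be $\alpha$ times the number of plays of $e_i$, for $i<d$. Let $n_d$ be $\alpha$ times the number of plays of $a^\circ$ and $a^*$ together, and let $n_*$ be $\alpha$ times the number of plays of $a^*$.

We set $\eps=1/(Wd^2)$, where $W\ge d$ is a polynomial in $d$ chosen in Step~3. No constant below depends on $W$. We may assume that $T\ge W/\alpha\ge d$ and that $d$ is large.

\paragraph{Step 1: comparison with a product measure.}
With probability at least $0.9$, for every action $a$, every $j\le T$ and every $y\in\R$, the first $j$ rewards of $a$ satisfy
\begin{equation}\label{eq:noise}
\Big|\sum_{l\le j}\big[\ell'(r_l,x+y)-D_x'(y)\big]\Big|\le C_0\sqrt{jL}\,(1+|y|),\qquad x=a^\top\theta_0 .
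\end{equation}
This follows from the sub-Gaussian tail bound and a union bound over $a$, $j$ and $y\in T^{-1}\mathbb Z$, since rounding $y$ changes the sum by at most $2M$. Put $\delta=C_0L\sqrt\alpha$. Taking $c$ small in the theorem makes $\delta\le1$ as small as we wish. Multiplied by $\alpha$, the right side of \eqref{eq:noise} is $\delta\sqrt{\alpha j/L}\,(1+|y|)$.

Call a round \emph{regular} if \eqref{eq:noise} holds for the rewards seen so far and $n_*\le W$. In a regular round, let $\tilde\Pi$ be the product measure obtained by entering every play of $a^*$ in the likelihood as a play of $a^\circ$. Its $i$th potential has curvature between $c(1+n_i)$ and $C(1+n_i)$. Its derivative at $\theta_{0,i}$ is at most $C\sqrt{1+n_i}$ in absolute value, by \eqref{eq:noise}. For $i=d$ this also uses that the prior contributes $1$, and that the change of action contributes at most $MW\eps\le M$. Hence, under $\tilde\Pi$,
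\begin{equation}\label{eq:sandwich}
\sqrt{1+n_i}\,(\theta_i-\theta_{0,i})\ \text{ has a density between }C^{-1}e^{-Cz^2}\text{ and }Ce^{-z^2/C}.
\end{equation}
Here and in the rest of this proof, $\theta_i$ denotes the $i$th coordinate of $\theta$.

We have $\Pi_t\propto e^{-F}\til\Pi$, where $F$ is the integral of $y\mapsto\alpha\sum\ell'(r,y)$ from $\theta^\top a^\circ$ to $\theta^\top a^*$, and the sum runs over the plays of $a^*$. The integrand is at most $CW(1+|y|)$ in absolute value. Therefore
\[
|F|\le CW\eps|w^\top\theta|(1+\|\theta\|)\le Cd^{-3/2}(1+\|\theta\|^2).
\]
By \eqref{eq:sandwich}, $\E_{\tilde\Pi}e^{2|F|}\le2$ for large $d$. Lemma~\ref{lem:comp} gives, in every regular round,
\begin{equation}\label{eq:prod}
\tfrac12\tilde\Pi(E)^2\le\Pi_t(E)\le2\tilde\Pi(E)^{1/2}.
\end{equation}

\paragraph{Step 2: the bias of a decoy.}
Fix a regular round and $i<d$. Let $\mu_i$ be the mean of $\theta_i$ under $\tilde\Pi$, and let $N_i$ be the noise term of the plays of $e_i$. Integration by parts gives $\E_{\tilde\Pi}[\theta_i+n_iD_0'(\theta_i)+N_i'(\theta_i)]=0$. We have $\gamma_2\in[m,M]$, and the expansion of $D_0'$ holds on all of $\R$ because $|D_0'(y)|\le M|y|$. So \eqref{eq:noise} and \eqref{eq:sandwich} yield
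\[
(1+\gamma_2n_i)\,\varsigma\mu_i\le-c|\gamma_3|\frac{n_i}{1+n_i}+\frac{C}{\sqrt{1+n_i}}+C\delta\sqrt{n_i/L}.
\]
Thus there are constants $n_0\ge1$ and $c_1>0$ such that
\begin{equation}\label{eq:bias}
\varsigma\mu_i\le-\frac{c_1}{n_i}+\frac{C\delta}{\sqrt{Ln_i}}\qquad\text{whenever }n_i\ge n_0 .
\end{equation}

\paragraph{Step 3: every decoy reaches weight $n_0$.}
Call a round \emph{early} if $n_i<n_0$ for some $i<d$. In a regular round with $n_i<n_0$, consider the event $\{\theta_i>2h,\ \max_{j\ne i}|\theta_j|\le h\}$ with $h=C\sqrt{\log d}$. On it, $e_i$ is played. By \eqref{eq:sandwich} and \eqref{eq:prod}, its $\Pi_t$-probability is at least $d^{-C}$.

Each decoy is played at most $\lceil n_0/\alpha\rceil$ times while $n_i<n_0$. The expected number of regular early rounds is therefore at most $d^{C_1}/\alpha$, for some $C_1\ge1$. Put $W=20d^{C_1}$. With probability at least $0.9$, there are at most $W/(2\alpha)$ such rounds.

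\paragraph{Step 4: the decoys are abandoned.}
Call coordinate $i\le d$ \emph{settled} if $n_i\ge C_2L$. By \eqref{eq:sandwich}, we can choose $C_2$ so that in a regular round all settled coordinates satisfy $|\theta_i-\theta_{0,i}|<1/4$, except with $\tilde\Pi$-probability $(2T)^{-6}$.

If coordinate $d$ is settled, then by \eqref{eq:prod} a settled decoy beats $a^\circ$ with probability at most $2(2T)^{-3}$. If coordinate $d$ is not settled, then with $\Pi_t$-probability at least $c$ we have $\theta_d\ge1$ while all settled decoys are below $1/4$. In that case the play increases the weight of an unsettled coordinate.

Plays of the latter kind number at most $d\lceil C_2L/\alpha\rceil$ in total. So the expected number of regular rounds with coordinate $d$ unsettled is at most $CdL/\alpha$. The same bound then holds for the regular rounds in which a decoy is played. With probability at least $0.9$, the latter number is at most $C_3dL/\alpha$.

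\paragraph{Step 5: the optimal action is not sampled.}
Consider a regular round that is not early and has $\sum_{i<d}n_i\le C_3dL$. Put $\Sigma=\sum_{i<d}1/n_i$. By Cauchy--Schwarz, $\Sigma\ge d/(4C_3L)$. Summing \eqref{eq:bias} and using Cauchy--Schwarz again,
\[
\sum_{i<d}\varsigma\mu_i\le-c_1\Sigma+C\delta\sqrt{d\Sigma/L}\le-c_1\Sigma/2
\]
for small $\delta$. By Fact~\ref{f:conc} and independence, $\sum_{i<d}\varsigma\theta_i$ is sub-Gaussian under $\tilde\Pi$ with variance proxy $\Sigma/m$. Together with \eqref{eq:sandwich} for $\theta_d$, this gives $\tilde\Pi(w^\top\theta\ge0)\le Ce^{-c\Sigma}$.

Since $L^2/d$ is as small as we wish, the last bound is at most $(2T)^{-6}$. Playing $a^*$ requires $w^\top\theta\ge0$. By \eqref{eq:prod} and a union bound, with probability at least $0.9$, $a^*$ is played in no round of this kind.

\paragraph{Conclusion.}
With probability at least $0.6$, the events of Steps 1, 3, 4 and 5 all hold. Suppose they do and that rounds $1,\dots,t$ are regular. Then $a^*$ was played only in early rounds, so $n_*\le W/2$ and round $t+1$ is regular. By induction all rounds are regular, and $a^*$ is played at most $W/(2\alpha)\le T/2$ times. Hence $\E[\Reg(T)]\ge0.3\,\eps T$.\qed

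\section{Proofs of Theorems~\ref{thm:even}, \ref{thm:reflect} and \ref{thm:shape}}\label{app:upper}
The regret bounds are trivial when $d>T$, so assume $d\le T$. Put
\[
R_0^2=32(M+1)^2+24L,\qquad R_k=2^kR_0\quad(k\ge0).
\]

\begin{lemma}[The noise is Lipschitz]\label{lem:grad}
With probability at least $1-1/T$, for all $t\le T$, $k\ge0$ and $\|u\|_\infty\le R_k$,
\[
\|\nabla N_t(u)\|^2_{H_t^{-1}}\le C\alpha d(L+k).
\]
\end{lemma}
\begin{proof}
We have $\nabla N_t(u)=\alpha\sum_{s<t}\xi_s(u)a_s$, where $\xi_s(u)=\ell'(r_s,x_s+a_s^\top u)-D_{x_s}'(a_s^\top u)$. The cube of radius $R_k$ contains $J_k\le e^{Cd(L+k)}$ points of $T^{-1}\mathbb Z^d$. Apply Fact~\ref{f:self} at each of them with $\delta=2^{-k-1}/(TJ_k)$, and use $\log\det H_t\le dL$. This proves the bound on the lattice.

Any other $u$ in the cube is within distance $\sqrt d/T$ of a lattice point $u'$ in the cube. Then $\Delta_s=\xi_s(u)-\xi_s(u')$ satisfies $|\Delta_s|\le2M\sqrt d/T$, so
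\[
\Big\|\alpha\sum_{s<t}\Delta_sa_s\Big\|^2_{H_t^{-1}}\le\alpha\sum_{s<t}\Delta_s^2\le4\alpha M^2d .\qedhere
\]
\end{proof}

\begin{lemma}[Symmetric convex pieces]\label{lem:mix}
Let $G\succ0$ and let $\Omega=-\Omega$ be a convex body. Let $\mu$ be a probability measure with density proportional to
\[
\mathbf 1_\Omega(u)\,e^{-\|u\|_G^2/2-h(u)}\prod_{j=1}^nw_j(u),
\]
where the $w_j\ge0$ are even and quasi-concave on $\Omega$, and $h$ is $\Lambda$-Lipschitz for $\|\cdot\|_G$ on $\Omega$. Then for all $v\ne0$ and $z\ge0$,
\[
\mu(v^\top u\ge0)\ge\tfrac18e^{-2\Lambda^2},\qquad
\mu\big(|v^\top u|\ge z\|v\|_{G^{-1}}\big)\le3e^{2\Lambda^2-z^2/4}.
\]
\end{lemma}
\begin{proof}
Write $w_j(u)=\int_0^\infty\mathbf 1\{w_j(u)>s_j\}\,ds_j$. This expresses $\mu$ as a mixture of measures $\mu_S\propto e^{-h}\nu_S$. Here $S=\Omega\cap\bigcap_j\{w_j>s_j\}$ is symmetric, convex and of positive volume, and $\nu_S$ is $N(0,G^{-1})$ conditioned on $S$. It suffices to prove both bounds for each $\mu_S$.

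Subtracting a constant from $h$ does not change $\mu_S$, so assume $\E_{\nu_S}h=0$. Fact~\ref{f:conc} gives $\E_{\nu_S}e^{2|h|}\le2e^{2\Lambda^2}$. By symmetry and Fact~\ref{f:conc},
\[
\nu_S(v^\top u\ge0)=\tfrac12,\qquad\nu_S\big(|v^\top u|\ge z\|v\|_{G^{-1}}\big)\le2e^{-z^2/2}.
\]
Now apply Lemma~\ref{lem:comp} with $Q=2e^{2\Lambda^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Work on the event of Lemma~\ref{lem:grad}, fix $t$, and view $\Pi_t$ as the law of $u$. Define
\[
\Omega_k=\big\{u:|v^\top u|\le R_k\text{ for all }v\in\{a_1,\dots,a_{t-1},e_1,\dots,e_d\}\big\}.
\]
Let $m_k=m$ under quadratic growth, and $m_k=m/(1+R_k^2)$ otherwise. In both cases $1/m_k\le C\kappa4^k$. Put $G_k=I+m_k\alpha\sum_{s<t}a_sa_s^\top$, so that $G_k\succeq\max\{m_k,1/T\}H_t$. By \eqref{eq:Psi},
\[
\Psi_t(u)=\tfrac12\|u\|_{G_k}^2+\big[U(u)-\tfrac12\|u\|^2\big]+\alpha\sum_{s<t}\big[D_{x_s}(a_s^\top u)-\tfrac12m_k(a_s^\top u)^2\big]+h(u),
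\]
where $h(u)=U(\theta_0+u)-U(u)+N_t(u)$. The first bracket is even and convex. Each bracket in the sum is even, and on $\Omega_k$ it is nondecreasing in $|a_s^\top u|$, by the choice of $m_k$. So $\Pi_t(\cdot\mid\Omega_k)$ has the form required in Lemma~\ref{lem:mix}.

We next bound the Lipschitz constant of $h$. On $\Omega_k$, Lemma~\ref{lem:grad} gives
\[
\|\nabla N_t\|^2_{G_k^{-1}}\le C\alpha d(L+k)\min\{1/m_k,T\}\le C\alpha\kappa dL\,4^k .
\]
For $k\le2L$ the last step uses the bound on $1/m_k$. For $k>2L$ it uses $(L+k)T\le\frac32ke^{k/2}\le C4^k$. By the condition on $\alpha$, the right side is at most $4^k$. Also $\|\nabla U(\theta_0+u)-\nabla U(u)\|\le M$ and $G_k\succeq I$. Hence Lemma~\ref{lem:mix} applies on $\Omega_k$ with $\Lambda=(M+1)2^k$.

Apply it on $\Omega_{k+1}$ to the at most $2T$ vectors defining $\Omega_k$, each of which has $\|v\|_{G_{k+1}^{-1}}\le1$. This gives
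\begin{equation}\label{eq:shell}
\Pi_t(\Omega_{k+1}\setminus\Omega_k)\le6T\exp\big(8(M+1)^24^k-R_k^2/4\big)\le3(2T)^{-5\cdot4^k}.
\end{equation}
The sets $\Omega_k$ increase to $\R^d$, so summing gives $\Pi_t(\Omega_0)\ge7/8$. The first bound of Lemma~\ref{lem:mix} on $\Omega_0$ now proves (a).

For (b), note that $\|v\|^2_{G_0^{-1}}\le C\kappa\|v\|^2_{H_t^{-1}}$. The second bound of Lemma~\ref{lem:mix} and a union bound show that $\Omega_0$ contributes at most $C\kappa\log(2K)$ to the integral. On $\Omega_{k+1}\setminus\Omega_k$ the integrand is at most $\|u\|_{H_t}^2\le T^2R_{k+1}^2$. By \eqref{eq:shell}, these sets contribute at most $C$ in total.
\end{proof}

The next lemma is the optimism argument of \cite{AL}, written with second moments.

\begin{lemma}\label{lem:regret}
Suppose $a_t$ maximizes $a^\top\theta_t$ over $\cA_t$, where $\theta_t$ is drawn from a law determined by the past. Let $\E_t$ denote expectation given the past and $\cA_t$, and put
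\[
Y_t=\sup_{a\in\cA_t\setminus\{0\}}\frac{|a^\top(\theta_t-\theta_0)|}{\|a\|_{H_t^{-1}}},
\]
with $Y_t=0$ if $\cA_t=\{0\}$. Suppose that with probability at least $1-1/T$, in every round $\E_tY_t^2\le V$ and each event $\{v^\top(\theta_t-\theta_0)\ge0\}$ has conditional probability at least $p$. Then
\[
\E[\Reg(T)]\le2+3p^{-1}\sqrt{2VdLT/\alpha}.
\]
\end{lemma}
\begin{proof}
Rounds in which the conditions fail contribute at most $2$ in total. In any other round, let $J(\theta)=\max_{a\in\cA_t}a^\top\theta$ and $\sigma_t=\|a_t\|_{H_t^{-1}}$. The regret of the round is at most $J(\theta_0)-J(\theta_t)+\sigma_tY_t$.

Let $(\theta',a',\sigma',Y')$ be a conditionally independent copy of $(\theta_t,a_t,\sigma_t,Y_t)$. Taking $v$ to be an optimal action shows that $J(\theta')\ge J(\theta_0)$ with probability at least $p$. On that event,
\[
J(\theta_0)-J(\theta_t)\le a'^\top(\theta'-\theta_t)\le\sigma'(Y'+Y_t).
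\]
By independence and Cauchy--Schwarz, $p\,\E_t(J(\theta_0)-J(\theta_t))_+\le2\sqrt{V\,\E_t\sigma_t^2}$. So the conditional expected regret is at most $3p^{-1}\sqrt{V\,\E_t\sigma_t^2}$.

Since $\alpha\sigma_t^2\le1$, we have $\sum_t\alpha\sigma_t^2\le2\sum_t\log(1+\alpha\sigma_t^2)=2\log\det H_{T+1}\le2dL$. One more use of Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Theorem~\ref{thm:shape}(a) gives $p=c$, and (b) gives $\E_tY_t^2\le C\kappa\log(2K)$. Applying (b) to each of the $d$ vectors $H_t^{1/2}e_j$ separately and summing gives $\E_tY_t^2\le\E_t\|\theta_t-\theta_0\|^2_{H_t}\le C\kappa d$. Now use Lemma~\ref{lem:regret} with $V=C\kappa d_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reflect}]
Work on the event of Lemma~\ref{lem:grad}, fix $t$, and write $H=H_t$. For small $c$ we have $\|\nabla N_t(u)\|^2_{H^{-1}}\le1+k$ whenever $\|u\|_\infty\le R_k$. Let $\hat u=\hat\theta_t-\theta_0$, so that $\|\hat u\|\le2$. By the minimality of $\hat\theta_t$ and quadratic growth,
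\[
0\ge\alpha\sum_{s<t}D_{x_s}(a_s^\top\hat u)+N_t(\hat u)\ge\tfrac m2\big(\|\hat u\|_H^2-4\big)-\|\hat u\|_H .
\]
Hence $\|\hat u\|_H\le C_1$ for a constant $C_1$.

For the second moment, $\|\nabla N_t(u)\|^2_{H^{-1}}\le2+\log_2(1+\|u\|_H)$ gives
\[
u^\top\nabla\Psi_t(u)\ge m\|u\|_H^2-\|u\|_H\big(M+\|\nabla N_t(u)\|_{H^{-1}}\big)\ge\tfrac m2\|u\|_H^2-C .
\]
By integration by parts, the left side has mean $d$ under $\Pi_t$. So $\E_{\Pi_t}\|u\|_H^2\le Cd$. The same bound holds for $2\hat u-u$, and therefore $\E_tY_t^2\le Cd$.

For optimism, let $\|v\|_{H^{-1}}=1$ and put $S=\{u:|v^\top(u-\hat u)|<C_1\}$ and $h=2C_1H^{-1}v$. The sets $S$, $S+h$ and $S-h$ are disjoint. Smoothness gives $\Psi_t(u+h)+\Psi_t(u-h)\le2\Psi_t(u)+4MC_1^2$. By the inequality of arithmetic and geometric means,
\[
\Pi_t(S^c)\ge\Pi_t(S+h)+\Pi_t(S-h)\ge2e^{-2MC_1^2}\,\Pi_t(S).
\]
Thus $\Pi_t(S^c)\ge c$. Since $|v^\top\hat u|\le C_1$, for $u\notin S$ at least one of $v^\top u$ and $v^\top(2\hat u-u)$ is nonnegative. Lemma~\ref{lem:regret} applies with $p=c/2$ and $V=Cd$.
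\end{proof}

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}
Let $S_t=\sum_{s<t}(\ell_s-k_s)$ and $\lambda=\sqrt{\alpha/B}\le1/(2B)$. The process $\int2\cosh(\lambda S_t)e^{-\alpha\cK_t}d\pi$ is a nonnegative supermartingale starting at $2$. By Ville's inequality, it stays below $e^{\cC}$ with probability at least $1-2e^{-\cC}$. Since $\int e^{-\alpha\cK_t}d\pi\ge e^{-2\cC}$, on this event $\E_{\bar\Pi_t}e^{\lambda|S_t|}\le e^{3\cC}$ for all $t\le T$. Now $\Pi_t\propto e^{-\alpha S_t}\bar\Pi_t$ and $\alpha/\lambda=\sqrt{B\alpha}\le1$. By Jensen's inequality,
\[
\|\Pi_t-\bar\Pi_t\|_{\mathrm{TV}}\le\E_{\bar\Pi_t}|e^{-\alpha S_t}-1|\le\E_{\bar\Pi_t}e^{\alpha|S_t|}-1\le e^{3\cC\sqrt{B\alpha}}-1 .
\]

For sharpness, take standard Gaussian noise and $\theta_0=0$. Let the prior put mass $e^{-2d}$ at $0$ and spread the rest uniformly over $\{\pm1\}^d$. The hypotheses hold with $B=1$ and $\cC=2d$. Play each $e_i$ exactly $n=\lceil1/\alpha\rceil$ times. Let $Z_i$ be the sum of its rewards and $s_i=\sign Z_i$. Then play each vector $(s_ie_i-s_{i+1}e_{i+1})/\sqrt2$ so often that, with probability $1-o(1)$, both measures put mass $1-o(1)$ on $\{0,s,-s\}$.

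These last plays do not distinguish the three points. Under $\bar\Pi_t$, the unnormalized weight of each of $\pm s$ is $(1-e^{-2d})2^{-d}e^{-\alpha nd/2}$. This is exponentially larger than $e^{-2d}$, because $\alpha n\le2$. So $\bar\Pi_t(\{s\})$ and $\bar\Pi_t(\{-s\})$ both tend to $1/2$. Under $\Pi_t$ these two weights are multiplied by $\exp(\pm\alpha\sum_i|Z_i|)$. The exponent is of order $d\sqrt\alpha\to\infty$ in probability, so $\Pi_t(\{s\})\to1$.\qed

\section{Verifying assumptions for the examples}\label{app:examples}
\paragraph{Corollary~\ref{cor:exp}.}
The loss is $m$-strongly convex with an $M$-Lipschitz derivative. Its centered score is $A'(x)-r$, which has positive variance and is sub-Gaussian with variance proxy $\sup A''\le M$. Also $D_x'(y)=A'(x+y)-A'(x)$, which gives quadratic growth and $\gamma_3=A'''(0)/2$. If the model is even, then $A'''$ vanishes on $[-1,1]$. By analyticity $A$ is then quadratic, and the family is Gaussian. The converse is immediate.

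\paragraph{Corollary~\ref{cor:iff}.}
Theorem~\ref{thm:even} shows that (a) implies (b), and (b) implies (c). If $D$ is not even, Theorem~\ref{thm:uneven} with $T=\lfloor e^{cd}\rfloor$ gives regret at least $cT/d$ for every $\alpha$. Letting $d\to\infty$ rules out (c).

\paragraph{Corollary~\ref{cor:sym}.}
The function $\rho$ is minimized at zero, so (i) holds. The score $\rho'(y-\eta)$ is either bounded or within $C|\eta|$ of $\rho'(y)$ with $\eta$ sub-Gaussian, which gives (ii). By symmetry, $D$ is even.

By Khinchine's representation, $\eta$ is uniform on $[-\omega,\omega]$ for a random $\omega\ge0$. For $y>0$ and $\omega>0$,
\[
\E[\rho'(y-\eta)\mid\omega]=\frac{\rho(y+\omega)-\rho(|y-\omega|)}{2\omega}\ge\frac{c_\rho}{4\omega}\log\frac{1+(y+\omega)^2}{1+(y-\omega)^2}\ge\frac{c_\rho\,y}{2(1+\omega^2)(1+y^2)} .
\]
The last step uses $\log x\ge1-1/x$, and the final bound also holds for $\omega=0$. Averaging over $\omega$ gives (iii).

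\paragraph{Skew-normal noise.}
Up to a translation, which does not affect $D$, the density is proportional to $e^{-z^2/2}\Phi(\lambda z)$, where $\Phi$ is the normal distribution function and $\lambda\ne0$. Up to a constant, $\rho(z)=(1+\lambda^2)z^2/2-\psi(\lambda z)$, with $\psi(x)=\log\int_0^\infty e^{xs-s^2/2}ds$.

The derivatives of $\psi$ are cumulants of truncated unit normals. So $0<\psi''<1$, and $\psi'''$ and $\psi''''$ are bounded by Fact~\ref{f:conc}. Thus $1\le\rho''\le1+\lambda^2$ and $\eta$ is sub-Gaussian, and Assumption~\ref{as:model} follows. Finally, $\psi'''>0$ because the inverse Mills ratio has positive second derivative \cite{Sampford}. Hence $\gamma_3=\frac12\lambda^3\E\psi'''(\lambda\eta)\ne0$, where $\eta$ has the untranslated density.

\end{document}
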